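\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\def\<{\langle}
\def\>{\rangle}
\def\Dim{\noindent{\bf Proof.}\ }
\def\finedim{\hfill$\square$\smallskip}
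\allowdisplaybreaks

\begin{document}

\title[Climate control through one arbitrary actuator]{Control of a climate driven by 2D Navier--Stokes weather through one arbitrary smooth actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a slow-fast model whose fast variable, the weather, solves the Navier--Stokes equations on the two-dimensional torus, with any positive viscosity and a noise satisfying the Hairer--Mattingly condition. It drives a finite-dimensional slow variable, the climate, through finitely many large-scale observables. The only control is the scalar amplitude of a fixed force profile in the fast equation, and it may depend on the observed flow. We prove that, for \emph{every} nonzero smooth profile, the limit climate laws that can be reached with bounded expected energy are exactly those of finite relative entropy with respect to the uncontrolled limit. For coercive convex costs of quadratic growth, the optimal costs converge to those of a problem in which every direction of the limit noise is controlled. Without separation of scales, a small control through the same profile can give finitely many linearly independent, centred, large-scale observables any sufficiently small long-time averages. These results follow from a rigidity theorem for the Poisson equation of the Navier--Stokes system, proved by testing its solution on high-frequency wave packets.
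\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the extent to which the slow behaviour of a fluid system can be controlled through its fast motion. Flandoli, Guatteri, Pappalettera and Tessitore \cite{FGPT} asked whether the climate can be steered by an action on the time scale of the weather. They proved that optimal costs and optimal controls converge as the two scales separate, under two structural hypotheses: the control is a shift of the driving noise, and the uncontrolled slow variable converges in probability, as in the Wong--Zakai theorem. In their climatic examples the weather is, to leading order, an Ornstein--Uhlenbeck process. Such a weather passes the control on to the climate, and one actuator acting linearly produces one direction of motion.

We show that the answer changes when the weather is a nonlinear fluid. One scalar actuator then controls all the directions in which the weather can push the climate, however many they are, and the actuator does not have to be designed. Any nonzero smooth profile will do: a single Fourier mode, a force supported in a small disc, or a force orthogonal to the noise (cf.\ Theorem \ref{main}).

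The reason is that the effect of a small push on a nonlinear flow depends on the state of the flow. This effect is measured by the derivative, along the profile $\beta$ of the actuator, of the solution $\chi$ of a Poisson equation. A controller who watches the weather can choose when to push, and so has access to the span of all the values of this derivative. The difficulty is to show that the span is the whole space, since $\chi$ is a function of infinitely many variables for which no closed formula is available.

Theorem \ref{rigidity} provides the required nondegeneracy. If the derivative of $\chi$ along $\beta$ is constant, then $\chi$ is invariant, up to a regular error, under an affine flow whose linear part is the Euler equation linearized at $\beta$. On the other hand, the second differences of $\chi$ along a high-frequency wave packet can be computed: viscosity destroys the packet almost at once, and only the impulse of its Reynolds stress survives. The two facts conflict wherever $\beta$ strains the fluid, because strain changes the wavelength of the packet and hence its lifetime. The nonlocality of the Biot--Savart law spreads the conclusion to the whole torus. Two ingredients have well-known antecedents. The transfer from a dying packet to low frequencies is the mechanism of norm inflation in \cite{BP}, and the transport of short waves by the linearized Euler equation is classical in hydrodynamic stability \cite{FV}.

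\subsection{A climatic model with Navier--Stokes weather}
The weather is a vorticity field $w^\e$ on $\T^2$, with velocity $\cK w^\e$, and the climate $X^\e$ takes values in $\R^d$:
\begin{equation}\label{system}
\left\{
\begin{aligned}
dX^\e_t&=b(X^\e_t)\,dt+\frac1{\sqrt\e}\,\sigma(X^\e_t)f(w^\e_t)\,dt,\\
dw^\e_t&=\frac1\e\big(\nu\Delta w^\e_t-\cK w^\e_t\cdot\nabla w^\e_t\big)dt
+\frac1{\sqrt\e}\big(c(X^\e_t,w^\e_t)+u_t\beta\big)dt+\frac1{\sqrt\e}\,G\,dW_t,\\
X^\e_0&=x_0,\qquad w^\e_0=w_0 .
\end{aligned}\right.
\end{equation}
Here $f=(f_1,\dots,f_m)$ is a family of centred large-scale observables (cf.\ Definition \ref{large}), for instance polynomials in finitely many Fourier coefficients. The term $c$ is a feedback of the climate on the weather. The viscosity $\nu>0$ is arbitrary, and the noise may act on as few as four real Fourier modes.

For $u=0$ the climate converges in law to a diffusion
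\[
d\hat X_t=\hat b(\hat X_t)\,dt+\sigma(\hat X_t)\Sigma^{1/2}d\hat W_t ,
\]
a stochastic climate model in the sense of Hasselmann \cite{Ha}. We write $\hat{\mathbb P}$ for its law. Reductions of this kind are studied in \cite{MTV,AFP,DP}.

In the variable $w^\e=\sqrt\e\,Q^\e$, where $Q^\e$ is the fast variable of \cite{FGPT}, the damping, the noise and the control of that paper have the same orders as in \eqref{system}. The quadratic interaction considered in \cite[Section 5.2]{FGPT} has order $\e^{-1/2}$ and changes only the limit drift. In \eqref{system} it has the leading order $\e^{-1}$.

\subsection{The controlled model}
The control $u$ is a real adapted process and $\beta$ is a fixed nonzero smooth function of zero mean. We do not require $\beta$ to lie in the range of $G$, so in general the control cannot be removed by a change of probability. Under Assumptions \ref{hp-noise}, \ref{hp-state} and \ref{hp-cost} we prove the following.

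\smallskip
$i$) A law on $C([0,T];\R^d)$ is the limit of the laws of $X^\e$, under controls with $\sup_\e\E\int_0^T|u^\e_t|^2dt<\infty$, if and only if it has finite relative entropy with respect to $\hat{\mathbb P}$. Thus the reachable climates do not depend on $\beta$. The controls can even be chosen to converge weakly to zero (Theorem \ref{main}).

$ii$) For running costs that are convex, coercive and of quadratic growth in $u$, the optimal costs converge. The control of the limit problem is a function of the weather (Theorem \ref{convergence}).

$iii$) For strictly convex costs, asymptotically optimal controls converge along subsequences, in the sense of occupation measures, to optimal controls of the limit problem. For the cost $u^2/2$ they cannot converge in $L^2$, unless doing nothing is optimal in the limit (Corollary \ref{quadratic}).

$iv$) Without separation of scales, a control of small amplitude $\delta$ can make the long-time average of $f$ equal to any prescribed point of a ball in $\R^m$, centred at zero, of radius proportional to $\delta$ (Theorem \ref{statistics}).
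\smallskip

The form of the limit problem has precedents for finite-dimensional diffusions. We use the occupation measure method of Kushner \cite{Ku} and of Dupuis and Spiliopoulos \cite{DS}. The expression of the cheapest feedback through the gradient of the corrector appears in \cite{DS} and \cite{ZLPH}, and the latter discusses the failure of strong convergence of the controls. In these two papers the control enters through the noise. The new point here is that, for the Navier--Stokes equations, the effective problem is nondegenerate for every actuator.

Statement $iv$) is related to the problem of producing a prescribed change of an invariant measure, studied for maps in \cite{GP,Kl} with perturbations ranging over an infinite-dimensional space. In the approach to geoengineering through linear response \cite{HMaj}, $m$ objectives are met by modulating $m$ forcings \cite{BLL}. Our results also differ from controllability theorems for the state of the fluid, such as \cite{AS1,AS2} and the recent \cite{Loc} for localized forces, which use several suitably chosen profiles. With an arbitrary profile the deterministic equation need not be controllable: if $\beta$ is a Fourier mode, the line $\R\beta$ is invariant.

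The nondegeneracy we prove is qualitative. We do not estimate how the cost of control depends on $\beta$, $\nu$ or $m$.

\section{The framework}

\subsection{Settings}
Points of $\T^2=(\R/2\pi\Z)^2$ are denoted by $y$. For $r\in\R$, $H^r$ is the real Sobolev space of zero-mean distributions with norm $\|w\|_r=\|(-\Delta)^{r/2}w\|_{L^2}$. We write $H=H^0$, with norm $\|\cdot\|$ and product $\<\cdot,\cdot\>$, and $H^\infty=\bigcap_rH^r$. With $k^\perp=(-k_2,k_1)$ and $\cK=\nabla^\perp\Delta^{-1}$, let
\[
B(w,w')=-\cK w\cdot\nabla w',\quad B(w)=B(w,w),\quad F(w)=\nu\Delta w+B(w),\quad L_w\xi=B(w,\xi)+B(\xi,w).
\]
The derivative $D\varphi(w)$ of a real function on $H$ is identified with an element of $H$, hence with a function on $\T^2$.

Let $\cC^0$ be the algebra of continuous $\varphi:H\to\R$ such that $e^{-\eta\|w\|^2}\varphi(w)$ is bounded for every $\eta>0$. Let $\cC^1$ consist of the $C^1$ functions $\varphi$ such that $\varphi$ and $\|D\varphi\|$ belong to $\cC^0$. Let $\cA\subset\cC^1$ be the algebra of $C^\infty_b$ functions of finitely many Fourier coefficients.

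\begin{definition}\label{large}
A \emph{large-scale observable} is the restriction to $H$ of a real $C^3$ function on $H^{-r_0}$, for some $r_0>2$, whose derivatives up to order three have polynomial growth.
\end{definition}

These observables form a subspace of $\cC^1$. It contains $\cA$ and all polynomials in finitely many averages $\<w,\phi_i\>$ with $\phi_i$ smooth. We may and do take $r_0\le3$.

\subsection{The weather equation}
Let $W$ be a finite-dimensional standard Brownian motion with augmented filtration $(\mathcal F^W_t)$.

\begin{Assumption}\label{hp-noise}
The viscosity $\nu$ is positive and
\[
GW_t=\sum_{k\in\mathcal Z}\varrho_k\big(W^{k,1}_t\cos k\cdot y+W^{k,2}_t\sin k\cdot y\big),\qquad \varrho_k>0,
\]
where the finite set $\mathcal Z\subset\Z^2\setminus\{0\}$ generates $\Z^2$ and contains two vectors of different lengths.
\end{Assumption}

This assumption is in force throughout. An example is $\mathcal Z=\{(1,0),(1,1)\}$. For $w_0\in H$ and a progressively measurable force $q$ with paths in $L^2_{loc}([0,\infty);H)$, the equation
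\begin{equation}\label{NS}
dw_t=(F(w_t)+q_t)\,dt+G\,dW_t
\end{equation}
has a unique solution, continuous in $H$ and locally square integrable in $H^1$. We call it \emph{free} if $q=0$. A free solution with $w_0\in H^r$, $r\in\{0,1,2,\dots\}$, is continuous in $H^r$, and its norm at time $t$ is bounded in terms of $\|w_0\|_r$, $t$ and $\sup_{s\le t}|W_s|$. See \cite[Chapter 2]{KS} for these facts. We denote by $P_t$ the semigroup of the free equation and use two known results.

\begin{theorem}\label{known}
The semigroup $P_t$ has a unique invariant probability measure $\mu$ \cite{HM06}. Moreover:
\begin{enumerate}
\item {\rm\cite[Theorem 1.4]{HM08}} Let $|\varphi|_\eta=\sup_we^{-\eta\|w\|^2}(|\varphi(w)|+\|D\varphi(w)\|)$. For every small $\eta>0$ there are $C,c_0>0$ such that $|P_t\varphi-\mu(\varphi)|_\eta\le Ce^{-c_0t}|\varphi|_\eta$ for all $t\ge0$ and all differentiable $\varphi$.
\item The support of $\mu$ is $H$.
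\end{enumerate}
\end{theorem}

Part (2) is the standard consequence of approximate controllability by the forced modes. See \cite{AS1,AS2} and \cite[Section 5]{GHM}, and \cite[Proposition 4.4]{HM06} for the fact that these modes are saturating.

We record two elementary estimates. Put $V_\eta(w)=e^{\eta\|w\|^2}$ and $\cV_\eta=(1+\|w\|_1^2)V_\eta$. For $0<\eta\le\eta_0:=\nu/(4\|G\|^2)$, It\^o's formula bounds the drift of $V_\eta(w_t)$ by $\eta V_\eta(-\nu\|w\|_1^2+2\nu^{-1}\|q\|^2+\operatorname{Tr}GG^*)$. Hence
\begin{equation}\label{lyap}
dV_\eta(w_t)\le\Big(C+C\|q_t\|^2V_\eta(w_t)-\frac{\eta\nu}2\cV_\eta(w_t)\Big)dt+2\eta V_\eta(w_t)\<w_t,G\,dW_t\>.
\end{equation}
If $\|q\|\le1$, the term containing $q$ can be absorbed in the constant, and then $\sup_t\E V_{\eta_0}(w_t)\le V_{\eta_0}(w_0)+C$. Averaging in time gives $\mu(\cV_{\eta_0})<\infty$. From now on $V=V_{\eta_0/8}$ and $\cV=\cV_{\eta_0/8}$.

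Next, let $w$ solve \eqref{NS} and let $w'$ be free. The difference $\rho=w-w'$ solves $\dot\rho=\nu\Delta\rho+B(w',\rho)+B(\rho,w)+q$. Since $|\<B(\rho,w),\rho\>|\le C\|w\|_1\|\rho\|^{3/2}\|\rho\|_1^{1/2}$, we have
\begin{equation}\label{diff}
\frac d{dt}\|\rho\|^2+\nu\|\rho\|_1^2\le C\|w\|_1^{4/3}\|\rho\|^2+2\|q\|\,\|\rho\|.
\end{equation}

Let $J_{s,t}$ be the evolution operator of $\dot\zeta=\nu\Delta\zeta+L_{w_t}\zeta$ along a free solution. The map $w_0\mapsto w_t$ is $C^1$ with derivative $J_{0,t}$, and the Malliavin derivative of $w_t$ at time $s\le t$ is $J_{s,t}G$ \cite{MP,HM06}. As in \eqref{diff}, $\|J_{s,t}\|\le\exp(C\int_s^t\|w_r\|_1^{4/3}dr)$. This bound has moments of all orders, locally uniformly in $(t,w_0)$, because $\int_0^t\|w_r\|_1^2dr$ has an exponential moment \cite{HM06}. Thus, for $\varphi\in\cC^1$, the function $P_t\varphi$ is $C^1$ and $DP_t\varphi(w_0)=\E J_{0,t}^*D\varphi(w_t)$. By Theorem \ref{known}, the \emph{corrector}
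\[
\chi_\varphi=\int_0^\infty\big(P_t\varphi-\mu(\varphi)\big)dt
\]
belongs to $\cC^1$. This regularity is enough for an It\^o formula, in the spirit of \cite{GR}.

\begin{proposition}\label{ito}
If $\varphi\in\cC^1$ and $w$ solves \eqref{NS}, then
\[
\chi_\varphi(w_t)=\chi_\varphi(w_0)-\int_0^t\big(\varphi(w_s)-\mu(\varphi)\big)ds+\int_0^t\<D\chi_\varphi(w_s),q_s\,ds+G\,dW_s\>.
\]
\end{proposition}

\Dim Assume $\mu(\varphi)=0$ and write $\chi=\chi_\varphi$, so that $\chi=P_t\chi+\int_0^tP_r\varphi\,dr$. Suppose first that $q=0$. The variable $\chi(w_t)+\int_0^t\varphi(w_r)dr$ has mean $\chi(w_0)$. By the moment bounds above it has the square integrable Malliavin derivative
\[
G^*\Big(J_{s,t}^*D\chi(w_t)+\int_s^tJ_{s,r}^*D\varphi(w_r)\,dr\Big),\qquad s\le t.
\]
By the Markov property, the conditional expectation of this expression given $\mathcal F^W_s$ is $G^*D\chi(w_s)$. The claim is then the Clark--Ocone formula. By conditioning, it also holds for free solutions started at a time $s$ from $\mathcal F^W_s$-measurable data.

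For general $q$, fix $t$ and put $t_i=it/n$ and $a_i=\int_{t_i}^{t_{i+1}}\|q_s\|ds$. On $[t_i,t_{i+1})$ let $w^n$ be the free solution with $w^n_{t_i}=w_{t_i}$. By \eqref{diff}, $\|w-w^n\|\le Ka_i$ on this interval, where $K$ denotes a finite random constant independent of $i$ and $n$. In particular $w^n\to w$ uniformly. Let $\rho_i=w_{t_{i+1}}-w^n_{t_{i+1}-}$. The equation for the difference gives, for smooth $\phi$,
\[
\Big|\Big\<\rho_i-\int_{t_i}^{t_{i+1}}q_s\,ds,\phi\Big\>\Big|\le K\|\phi\|_{C^2}\,a_i/n .
\]
The map $D\chi$ is uniformly continuous at the compact set $w([0,t])$. The image of this set is compact, so it is uniformly approximated by its Fourier truncations. Since $\sum_ia_i$ is bounded, it follows that almost surely
\[
\sum_i\big(\chi(w_{t_{i+1}})-\chi(w^n_{t_{i+1}-})\big)=\sum_i\<D\chi(w_{t_{i+1}}),\rho_i\>+o(1)\longrightarrow\int_0^t\<D\chi(w_s),q_s\>ds .
\]
Now apply the free case on each interval, sum, and let $n\to\infty$. The stochastic integrals converge in probability.
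\finedim

The next lemma allows us to average functions that are only continuous, such as derivatives of correctors.

\begin{lemma}\label{approx}
For $\varphi\in\cC^0$ and $\theta\in(0,1)$ there is $\tilde\varphi\in\cA$ with $|\varphi-\tilde\varphi|\le\theta\cV$.
\end{lemma}

\Dim The truncation $\varphi_N$ of $\varphi$ at the levels $\pm N$ satisfies $|\varphi-\varphi_N|\le\varphi^2/N\le\theta V/2$ for large $N$. By the Stone--Weierstrass theorem, some $\tilde\varphi\in\cA$ is within $\theta/2$ of $\varphi_N$ on the compact set $\{\|w\|_1^2\le(4N+2)/\theta\}$. Composing with a smooth cutoff, we can arrange that $|\tilde\varphi|\le N+1$. Outside the compact set we then have $|\varphi_N-\tilde\varphi|\le\theta\|w\|_1^2/2$.
\finedim

\subsection{Controlled equations and costs}
We fix $T>0$, $x_0\in\R^d$ and $w_0\in H$, and take $\e\in(0,1)$.

\begin{Assumption}\label{hp-state}
The coefficients of \eqref{system} satisfy:
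\begin{enumerate}
\item[(Hp 1-$f$)] $f_1,\dots,f_m$ are linearly independent large-scale observables with $\mu(f_i)=0$;
\item[(Hp 1-$b$)] $b:\R^d\to\R^d$ is Lipschitz, and $c:\R^d\times H\to H$ is bounded and Lipschitz;
\item[(Hp 1-$\sigma$)] $\sigma\in C^2_b(\R^d;\R^{d\times m})$, with columns $\sigma_1,\dots,\sigma_m$;
\item[(Hp 1-$\beta$)] $\beta\in H^\infty$ and $\beta\ne0$.
\end{enumerate}
\end{Assumption}

The set $\mathcal U$ of admissible controls consists of the real $(\mathcal F^W_t)$-progressively measurable processes with finite energy
\[
\cE(u)=\frac12\,\E\int_0^Tu_t^2\,dt .
\]
For such a control, or for a bounded Lipschitz feedback, \eqref{system} has a unique solution. This follows pathwise from \eqref{diff} and a fixed point argument; there is no explosion because $c$ and $\sigma$ are bounded. The cost is
\[
J^\e(u)=\E\Big[\int_0^Tl(X^\e_t,u_t)\,dt+h(X^\e)\Big].
\]

\begin{Assumption}\label{hp-cost}
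The costs satisfy:
\begin{enumerate}
\item[(Hp 2-$l$)] $l:\R^d\times\R\to\R$ is continuous and convex in $u$, and $m_lu^2-M_l\le l(x,u)\le M_l(1+u^2)$ for some $m_l,M_l>0$;
\item[(Hp 2-$h$)] $h:C([0,T];\R^d)\to\R$ is bounded and continuous.
\end{enumerate}
\end{Assumption}

\section{Rigidity of the corrector}

This section is devoted to the following theorem. Until its proof is complete, $f$ is a single observable.

\begin{theorem}\label{rigidity}
Let Assumption \ref{hp-noise} hold. Let $f$ be a large-scale observable with corrector $\chi$, and let $\beta\in H^\infty\setminus\{0\}$. If $\<D\chi,\beta\>$ is constant $\mu$-almost everywhere, then $f$ is constant.
\end{theorem}

We assume, as we may, that $\mu(f)=0$. We write $g_w$ for $D\chi(w)$ viewed as a function on $\T^2$.

\subsection{Wave packets and their Reynolds stress}
Let $\xi\in H^\infty$, $\psi=\Delta^{-1}\xi$ and $g\in C^2(\T^2)$. Integrating by parts twice, and using $\int\nabla^\perp|\nabla\psi|^2\cdot\nabla g=0$, we find
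\begin{equation}\label{stress}
\<B(\xi),g\>=\int_{\T^2}\Delta\psi\;\nabla^\perp\psi\cdot\nabla g\,dy=-\int_{\T^2}\nabla^\perp\psi\cdot(\nabla^2g)\nabla\psi\,dy .
\end{equation}
Consequently
\begin{equation}\label{bil}
|\<B(\xi)-B(\xi'),g\>|\le C\|g\|_{C^2}\|\xi-\xi'\|_{-1}\big(\|\xi\|_{-1}+\|\xi'\|_{-1}\big).
\end{equation}
The impulse that $\xi$ delivers while it decays under viscosity, tested against $g$, is
\[
\cQ(g,\xi)=\int_0^\infty\<B(e^{\nu t\Delta}\xi),g\>\,dt .
\]
Since $\int_0^\infty\|e^{\nu t\Delta}\xi\|_{-1}^2dt=\|\xi\|_{-2}^2/(2\nu)$, we have
\begin{equation}\label{Qbil}
|\cQ(g,\xi)-\cQ(g,\xi')|\le C\|g\|_{C^2}\|\xi-\xi'\|_{-2}\big(\|\xi\|_{-2}+\|\xi'\|_{-2}\big).
\end{equation}

\begin{definition}
A \emph{packet} is a sequence $(\xi_n)_{n\ge1}$ in $H^\infty$ with $\|\xi_n\|_r\le Cn^r$ for $-10\le r\le0$.
\end{definition}

Let $\Pi$ denote subtraction of the spatial mean.

\begin{lemma}\label{wkb}
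Let $a\in C^\infty(\T^2)$, and let $\theta:\T^2\to\R/2\pi\Z$ be smooth and without critical points. Then $\xi_n=\Pi(a\cos n\theta)$ is a packet and, for $g\in C^2(\T^2)$,
\[
\lim_{n\to\infty}n^4\cQ(g,\xi_n)=-\frac1{4\nu}\int_{\T^2}a^2\,\frac{\nabla^\perp\theta\cdot(\nabla^2g)\nabla\theta}{|\nabla\theta|^6}\,dy .
\]
\end{lemma}

\Dim We have $e^{in\theta}=(in)^{-1}|\nabla\theta|^{-2}\nabla\theta\cdot\nabla e^{in\theta}$. Repeated integration by parts and interpolation show that $\Pi(a\cos n\theta)$ and $\Pi(a\sin n\theta)$ are packets.

We compare $\psi_t=\Delta^{-1}e^{\nu t\Delta}\xi_n$ with
\[
\tilde\psi_t=-n^{-2}A(n^2t,y)\cos n\theta,\qquad A(s,y)=a\,|\nabla\theta|^{-2}e^{-\nu s|\nabla\theta|^2}.
\]
The function $A$ and its first two spatial derivatives are $O(e^{-c_0s})$ for some $c_0>0$. Therefore $(\partial_t-\nu\Delta)\tilde\psi=O(n^{-1}e^{-c_0n^2t})$ uniformly in $y$, which is $O(n^{-3})$ in $L^1(0,\infty;L^2)$. Moreover
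\[
\Delta\tilde\psi_0-\xi_n=n^{-1}\Pi(a_1\sin n\theta)+n^{-2}\Pi(a_2\cos n\theta)
\]
with $a_1,a_2$ smooth and independent of $n$. Hence $\|\Pi\tilde\psi_0-\psi_0\|=O(n^{-3})$. The energy estimate for the heat equation gives $\nabla(\psi-\tilde\psi)=O(n^{-3})$ in $L^2((0,\infty)\times\T^2)$. Thus, in that space,
\[
\nabla\psi=n^{-1}A(n^2t,y)\sin(n\theta)\nabla\theta+O(n^{-3}),
\]
and the leading term is $O(n^{-2})$. Inserting this in \eqref{stress} and integrating in time, we get
\[
n^4\cQ(g,\xi_n)=-\frac1{2\nu}\int_{\T^2}a^2\sin^2(n\theta)\,\frac{\nabla^\perp\theta\cdot(\nabla^2g)\nabla\theta}{|\nabla\theta|^6}\,dy+O(n^{-1}).
\]
Finally, $\sin^2(n\theta)$ converges weakly to $1/2$.
\finedim

\subsection{Second differences of the corrector}
For a function $\varphi$ on $H$, put
\[
\mathcal D_n\varphi(w;\xi)=n^{14}\big[\varphi(w+n^{-5}\xi)+\varphi(w-n^{-5}\xi)-2\varphi(w)\big].
\]
This is a substitute for $n^4D^2\varphi(w)(\xi,\xi)$. Although we have only one derivative of $\chi$ at our disposal, that derivative determines the second differences along packets.

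\begin{proposition}\label{second}
If $w_0\in H^\infty$, then $g_{w_0}\in C^2(\T^2)$ and, for every packet $(\xi_n)$,
\[
\mathcal D_n\chi(w_0;\xi_n)=2n^4\cQ(g_{w_0},\xi_n)+o(1)\qquad\text{as }n\to\infty.
\]
\end{proposition}

\Dim Let $\tau=1\wedge\inf\{t:|W_t|\ge1\}$. All negative moments of $\tau$ are finite. On $[0,\tau]$, free solutions with data in a bounded subset of $H$ are bounded by a deterministic constant in $\mathcal X=C([0,\tau];H)\cap L^2(0,\tau;H^1)$. Their linearizations are then bounded in the same way. By Proposition \ref{ito}, every free solution satisfies
\begin{equation}\label{stopped}
\chi(w_0)=\E\Big[\chi(w_\tau)+\int_0^\tau f(w_t)\,dt\Big],
\end{equation}
and this identity can be differentiated in $w_0$ under the expectation. Now fix $w_0\in H^\infty$. All constants below, including those in $O(\cdot)$, are deterministic and independent of $n$.

\emph{Step 1: linear estimates.} On $[0,\tau]$ the solution $w$ is bounded in every $H^r$. So $L_{w_t}$ and its adjoint are uniformly bounded from $H^r$ to $H^{r-1}$, for each real $r$. The solutions of $\dot\zeta=\nu\Delta\zeta+L_{w_t}\zeta+q$ therefore satisfy
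\begin{equation}\label{energy}
\sup_{[s,\tau]}\|\zeta\|_r^2+\int_s^\tau\|\zeta\|_{r+1}^2dt\le C\Big(\|\zeta_s\|_r^2+\int_s^\tau\|q\|_{r-1}^2dt\Big),
\end{equation}
and they are continuous in $H^r$ when the right side is finite. Iteration gives
\begin{equation}\label{smooth}
\|J_{s,t}\xi\|_{r+j}\le C(t-s)^{-j/2}\|\xi\|_r,\qquad j\in\mathbb N,\quad 0\le s<t\le\tau .
\end{equation}
The same estimates hold for the backward adjoint equation. Define
\[
p_s=J_{s,\tau}^*D\chi(w_\tau)+\int_s^\tau J_{s,t}^*Df(w_t)\,dt .
\]
Since $Df(w_t)$ is bounded in $H^{r_0}$, the integral is bounded and continuous in $H^{r_0+1}\subset C^2$. To the first term we apply \eqref{smooth} with $r=0$ and $j=4$. Thus $p$ is continuous from $[0,\tau/2]$ to $C^2$, and
\begin{equation}\label{pbound}
\sup_{[0,\tau]}\|p\|\le C,\qquad \sup_{[0,\tau/2]}\|p\|_{C^2}\le C\tau^{-2}.
\end{equation}
Differentiating \eqref{stopped} gives $g_{w_0}=\E p_0$, which therefore belongs to $C^2$.

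\emph{Step 2: expansion of the flow.} Let $w^\pm$ be the free solutions starting from $w_0\pm n^{-5}\xi_n$, and put
\[
d^\pm=w^\pm-w,\qquad \zeta^1_t=J_{0,t}\xi_n,\qquad \zeta^2_t=\int_0^tJ_{s,t}B(\zeta^1_s)\,ds .
\]
By \eqref{diff}, $d^\pm=O(n^{-5})$ in $\mathcal X$. Also $d^\pm_t=\pm n^{-5}\zeta^1_t+\int_0^tJ_{s,t}B(d^\pm_s)ds$. The inequality $\|B(\xi,\xi')\|_{-1}\le C\|\xi\|\|\xi'\|_1$ and \eqref{energy} show that the integral is a bounded quadratic map on $\mathcal X$. Two substitutions give
\begin{equation}\label{expansion}
d^\pm=\pm n^{-5}\zeta^1+n^{-10}\zeta^2+O(n^{-15})\quad\text{in }\mathcal X,
\end{equation}
with $\zeta^1$ and $\zeta^2$ bounded in $\mathcal X$. By \eqref{energy} and \eqref{smooth}, for $-10\le r\le0$ and $0<t\le\tau$,
\begin{equation}\label{zeta}
\sup_{[0,\tau]}\|\zeta^1\|_r^2+\int_0^\tau\|\zeta^1\|_{r+1}^2ds\le Cn^{2r},\qquad
\|\zeta^1_t\|^2+\int_t^\tau\|\zeta^1\|_1^2ds\le Ct^{-10}n^{-20}.
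\end{equation}
Combine this with \eqref{bil} and $\|B(\xi)\|\le C\|\xi\|_1^2$. For any path $\phi$ and $0<\delta\le\tau/2$ we obtain
\begin{equation}\label{split}
\int_0^\delta|\<B(\zeta^1),\phi\>|\,ds\le Cn^{-4}\sup_{[0,\delta]}\|\phi\|_{C^2},\qquad
\int_\delta^\tau|\<B(\zeta^1),\phi\>|\,ds\le C\delta^{-10}n^{-20}\sup_{[\delta,\tau]}\|\phi\|.
\end{equation}
Taking $\delta=\tau/2$ and $\phi_s=J_{s,\tau}^*\phi_\tau$ with $\|\phi_\tau\|\le1$ gives $\|\zeta^2_\tau\|\le C\tau^{-10}n^{-4}$.

\emph{Step 3: expansion of \eqref{stopped}.} By Step 2,
\[
d^\pm_\tau=n^{-10}\zeta^2_\tau+O(\tau^{-5}n^{-15})=O(\tau^{-10}n^{-14})\quad\text{in }H.
\]
Since $\chi\in\cC^1$, the quantity
\[
n^{14}\big(\chi(w^\pm_\tau)-\chi(w_\tau)\big)-n^4\<D\chi(w_\tau),\zeta^2_\tau\>
\]
tends to zero almost surely and is bounded by $C\tau^{-10}$.

Next, $\|d^\pm_t\|_{-r_0}\le Cn^{-5-r_0}$. Taylor's formula in $H^{-r_0}$ and \eqref{expansion} give, uniformly in $t\le\tau$,
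\[
n^{14}\big(f(w^+_t)+f(w^-_t)-2f(w_t)\big)=2n^4\<Df(w_t),\zeta^2_t\>+O(n^{-1}+n^{4-2r_0}).
\]
The error vanishes because $r_0>2$. By dominated convergence and the definitions of $\zeta^2$ and $p$,
\begin{equation}\label{dual}
\mathcal D_n\chi(w_0;\xi_n)=2n^4\,\E\int_0^\tau\<B(\zeta^1_s),p_s\>\,ds+o(1).
\end{equation}

\emph{Step 4: freezing the coefficients.} Let $z_s=e^{\nu s\Delta}\xi_n$. The difference $\zeta^1-z$ solves the heat equation with source $L_w\zeta^1$ and zero initial value. By \eqref{zeta} with $r=-3$,
\begin{equation}\label{heat}
\int_0^\tau\|\zeta^1-z\|_{-1}^2ds\le C\int_0^\tau\|L_w\zeta^1\|_{-3}^2ds\le Cn^{-6}.
\end{equation}
Consider
\[
\Xi_n=n^4\int_0^\tau\<B(\zeta^1_s),p_s\>\,ds-n^4\int_0^\infty\<B(z_s),p_0\>\,ds .
\]
By \eqref{Qbil}, \eqref{pbound} and \eqref{split}, $|\Xi_n|\le C\tau^{-10}$. Fix a sample point and $\delta\le\tau/2$. The times $s>\delta$ contribute at most $C\delta^{-10}n^{-16}$ to each of the two terms. On $[0,\delta]$, replacing $p_s$ by $p_0$ costs at most $C\sup_{s\le\delta}\|p_s-p_0\|_{C^2}$. Replacing $\zeta^1$ by $z$ then costs at most $Cn^{-1}\|p_0\|_{C^2}$, by \eqref{bil} and \eqref{heat}.

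Letting $n\to\infty$ and then $\delta\to0$, we see that $\Xi_n\to0$ almost surely, hence in $L^1$. Since $\E\cQ(p_0,\xi_n)=\cQ(g_{w_0},\xi_n)$, the claim follows from \eqref{dual}.
\finedim

\subsection{Transport of packets by the actuator}
For $\psi\in C^2(\T^2)$, define the open set
\[
S(\psi)=\{y:\nabla^2\psi(y)\text{ is not a multiple of the identity}\}.
\]
It is the set where the field $v=\nabla^\perp\psi$ has nonzero strain $Dv+Dv^{T}$. If $S(\psi)$ is empty, then $\partial_1\partial_2\psi=(\partial_1^2-\partial_2^2)\psi=0$, and the Fourier series shows that $\psi$ is constant.

\begin{proposition}\label{local}
Let $\beta\in H^\infty$, and suppose that $\<D\chi,\beta\>$ is constant on $H$. Then $S(\Delta^{-1}\beta)\cap S(g_w)=\emptyset$ for every $w\in H^\infty$.
\end{proposition}

\Dim \emph{Step 1: a symmetry of $\chi$.} For $\lambda\in\R$, the difference $\chi(w+\lambda\beta)-\chi(w)$ does not depend on $w$. Hence $D\chi(w+\lambda\beta)=D\chi(w)$.

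Let $w_t$ be the free solution starting from $w\in H^\infty$. Then $w_t+\lambda\beta$ solves \eqref{NS} with the continuous force $q_t=F(w_t)-F(w_t+\lambda\beta)$. Apply Proposition \ref{ito} to both processes and subtract. The increments of $\chi$ cancel, and so do the stochastic integrals. Differentiating at $t=0$ gives
\[
f(w+\lambda\beta)-f(w)+\<D\chi(w),F(w+\lambda\beta)-F(w)\>=0.
\]
Differentiating at $\lambda=0$, and writing $f_\beta=\<Df,\beta\>$, we obtain
\begin{equation}\label{first}
\<D\chi(w),\nu\Delta\beta+L_\beta w\>=-f_\beta(w),\qquad w\in H^\infty .
\end{equation}

Let $\Theta_s$ be the area-preserving flow of $v=\cK\beta$. The operator $B(\beta,\cdot)$ generates the group $\xi\mapsto\xi\circ\Theta_{-s}$ on every $H^r$. The operator $B(\cdot,\beta)$ is bounded from $H^r$ to $H^{r+1}$. Thus $L_\beta$ generates a group on every $H^r$, and Duhamel's formula gives
\begin{equation}\label{duhamel}
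\|e^{sL_\beta}\xi-\xi\circ\Theta_{-s}\|_{-2}\le C\|\xi\|_{-3},\qquad 0\le s\le1.
\end{equation}
The affine flow $\Phi_sw=e^{sL_\beta}w+\nu\int_0^se^{tL_\beta}\Delta\beta\,dt$ preserves $H^\infty$. By \eqref{first},
\begin{equation}\label{symmetry}
\chi(\Phi_sw)=\chi(w)-\int_0^sf_\beta(\Phi_tw)\,dt,\qquad w\in H^\infty .
\end{equation}

\emph{Step 2: second differences.} Fix $w\in H^\infty$ and $s\in(0,1]$, and write $g=g_w$ and $\tilde g=g_{\Phi_sw}$. If $(\xi_n)$ is a packet, so is $(e^{tL_\beta}\xi_n)$, uniformly in $t\in[0,1]$. The function $f_\beta$ is $C^2$ on $H^{-r_0}$, with second derivative bounded on bounded sets. Applying $\mathcal D_n$ to \eqref{symmetry} therefore gives
\[
\mathcal D_n\chi(\Phi_sw;e^{sL_\beta}\xi_n)=\mathcal D_n\chi(w;\xi_n)+O(n^{4-2r_0}).
\]
By Proposition \ref{second}, \eqref{Qbil} and \eqref{duhamel},
\[
n^4\cQ(\tilde g,\xi_n\circ\Theta_{-s})-n^4\cQ(g,\xi_n)\longrightarrow0 .
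\]

Take $\xi_n=\Pi(a\cos(nk\cdot y))$, with $a$ smooth and $k\in\Z^2\setminus\{0\}$. Then $\xi_n\circ\Theta_{-s}$ has amplitude $a\circ\Theta_{-s}$ and phase $k\cdot\Theta_{-s}$. The gradient of this phase at $\Theta_s(y)$ is $E_yk$, where $E_y=(D\Theta_s(y))^{-T}$. Define the quadratic polynomials
\[
R_y(k)=k^\perp\cdot\nabla^2g(y)k,\qquad \tilde R_y(k)=(E_yk)^\perp\cdot\nabla^2\tilde g(\Theta_s(y))E_yk .
\]
Lemma \ref{wkb} and a change of variables yield
\[
\int_{\T^2}a^2(y)\Big(\frac{\tilde R_y(k)}{|E_yk|^6}-\frac{R_y(k)}{|k|^6}\Big)dy=0 .
\]
Since $a$ is arbitrary and the bracket is continuous in $y$,
\begin{equation}\label{poly}
|k|^6\,\tilde R_y(k)=|E_yk|^6\,R_y(k)
\end{equation}
for every $y\in\T^2$ and $k\in\Z^2$. For each $y$ this is therefore an identity in $\R[k_1,k_2]$.

\emph{Step 3: divisibility.} Let $y\in S(\Delta^{-1}\beta)$. We have
\[
D\Theta_s(y)^TD\Theta_s(y)=I+s(Dv+Dv^T)(y)+o(s),
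\]
so $E_y$ is not orthogonal for small $s>0$. As $\det E_y=1$, the polynomial $|E_yk|^2$ is not a multiple of $|k|^2$. The latter is irreducible over $\R$, so \eqref{poly} forces $|k|^6$ to divide $R_y$. But $R_y$ has degree at most two. Hence $R_y=0$, which means that $y\notin S(g)$.
\finedim

\noindent{\bf Proof of Theorem \ref{rigidity}.} By continuity and Theorem \ref{known}(2), $\<D\chi,\beta\>$ is constant on $H$. Since $\beta\ne0$, the set $S(\Delta^{-1}\beta)$ contains a small closed disc $\mathsf D$. By Proposition \ref{local}, $S(g_w)\cap\mathsf D=\emptyset$ for all $w\in H^\infty$. In particular $\partial_1\partial_2g_w=0$ on $\mathsf D$.

Choose a smooth $\phi$ supported in the interior of $\mathsf D$ with $\int\phi=1$. Put $\beta'=\partial_1\partial_2\phi$ and $\psi'=\Delta^{-1}\beta'$. Then $\<D\chi,\beta'\>$ vanishes on $H^\infty$, hence on $H$. Proposition \ref{local} applies again and gives $S(g_w)\cap S(\psi')=\emptyset$.

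We claim that $S(\psi')\cup\mathsf D$ is dense. The function $\psi'$ is harmonic on the connected set $\T^2\setminus\mathsf D$. If $S(\psi')$ missed a nonempty open subset of it, $\nabla^2\psi'$ would vanish on that subset, and by analyticity on all of $\T^2\setminus\mathsf D$. The gradient would be constant there, and integration along coordinate circles that avoid $\mathsf D$ shows that the constant would be zero. Thus $\psi'$ would be constant outside $\mathsf D$. In local coordinates, integration by parts against the harmonic function $y_1y_2$ would then give
\[
0=\int_{\mathsf D}y_1y_2\,\Delta\psi'\,dy=\int_{\mathsf D}y_1y_2\,\partial_1\partial_2\phi\,dy=1,
\]
which is absurd. This proves the claim.

The open set $S(g_w)$ is therefore empty. Since $g_w$ has zero mean, $g_w=0$ for all $w\in H^\infty$. Hence $\chi$ is constant, and Proposition \ref{ito} gives $f=0$.
\finedim

We return to the vector $f$ of Assumption \ref{hp-state}. Let $\chi=(\chi_{f_1},\dots,\chi_{f_m})$, regard $D\chi(w)$ as a linear map from $H$ to $\R^m$, and set
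\begin{gather*}
\kappa(w)=D\chi(w)\beta,\qquad \gamma(w)=D\chi(w)G,\qquad\bar\kappa=\mu(\kappa),\\
\Sigma=\mu(\gamma\gamma^T),\qquad M=\mu(\kappa\kappa^T),\qquad M_0=M-\bar\kappa\bar\kappa^T .
\end{gather*}

\begin{corollary}\label{positive}
Under Assumptions \ref{hp-noise} and \ref{hp-state}, the matrices $M_0$, $M$ and $\Sigma$ are positive definite.
\end{corollary}

\Dim For $z\ne0$ the observable $z\cdot f$ is not constant, and its corrector is $z\cdot\chi$. The number $z\cdot M_0z$ is the variance of $\<D(z\cdot\chi),\beta\>$ under $\mu$, so it is positive by Theorem \ref{rigidity}. Clearly $M\ge M_0$. For $\Sigma$, apply the theorem with a forced Fourier mode in place of $\beta$.
\finedim

\section{The limit problem and the reachable climates}

\subsection{The limit problem}
Define
\[
\tilde b(x,w)=b(x)+\sigma(x)D\chi(w)c(x,w)+\sum_{i,j=1}^mf_i(w)\chi_j(w)\,D\sigma_j(x)\sigma_i(x),\qquad \hat b(x)=\mu(\tilde b(x,\cdot)).
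\]
The function $\hat b$ is Lipschitz. A \emph{limit control} consists of a filtered probability space, an $m$-dimensional Brownian motion $\hat W$ on it, and a progressively measurable $L^2(\mu)$-valued process $\alpha$ with
\[
\cE(\alpha)=\frac12\,\E\int_0^T\mu(\alpha_t^2)\,dt<\infty .
\]
The number $\alpha_t(w)$ is the action taken at time $t$ if the weather is $w$. The state and the cost are
\begin{gather}
d\hat X^\alpha_t=\hat b(\hat X^\alpha_t)\,dt+\sigma(\hat X^\alpha_t)\big(\mu(\kappa\alpha_t)\,dt+\Sigma^{1/2}d\hat W_t\big),\qquad\hat X^\alpha_0=x_0,\label{limit}\\
\hat J(\alpha)=\E\Big[\int_0^T\!\!\int_Hl(\hat X^\alpha_t,\alpha_t(w))\,\mu(dw)\,dt+h(\hat X^\alpha)\Big].\notag
\end{gather}
By Corollary \ref{positive} and orthogonal projection in $L^2(\mu)$, every $v\in\R^m$ satisfies
\begin{equation}\label{least}
\min\{\mu(a^2):a\in L^2(\mu),\ \mu(\kappa a)=v\}=v\cdot M^{-1}v ,
\end{equation}
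and the only minimizer is $a=\kappa\cdot M^{-1}v$.

Given controls $u^\e\in\mathcal U$, let $(X^\e,w^\e)$ solve \eqref{system}. On $[0,T]\times H\times\R$ consider the random measures
\[
\Lambda^\e=dt\,\delta_{w^\e_t}(dw)\,\delta_{u^\e_t}(du),\qquad \Lambda^\alpha=dt\,\mu(dw)\,\delta_{\alpha_t(w)}(du).
\]
We write $u^\e\rightsquigarrow\alpha$ if $(X^\e,\Lambda^\e)$ converges in law to $(\hat X^\alpha,\Lambda^\alpha)$, for the uniform and weak topologies.

\subsection{Convergence}
We first show that controls of bounded energy do not change the statistics of the weather at leading order.

\begin{lemma}\label{averaging}
Suppose that $\sup_\e\cE(u^\e)<\infty$. Then $\int_0^T\cV(w^\e_t)dt$ is bounded in probability. For every $\varphi\in\cC^0$, as $\e\to0$,
\[
\sqrt\e\sup_{t\le T}|\varphi(w^\e_t)|\to0,\qquad\sup_{t\le T}\Big|\int_0^t\varphi(w^\e_s)\,ds-t\mu(\varphi)\Big|\to0\qquad\text{in probability}.
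\]
\end{lemma}

\Dim Put $q^\e=c(X^\e,w^\e)+u^\e\beta$. The process $s\mapsto w^\e_{\e s}$ solves \eqref{NS} with the Brownian motion $\e^{-1/2}W_{\e s}$ and the force $\sqrt\e\,q^\e_{\e s}$. Let $\Gamma_t=\exp(-C\int_0^t\|q^\e_s\|^2ds)$. By \eqref{lyap}, for suitable $C,c_0>0$,
\[
\e\,\Gamma_tV(w^\e_t)+c_0\int_0^t\Gamma_s\cV(w^\e_s)\,ds+C(T-t)
\]
is a nonnegative local supermartingale with bounded initial value. As $\Gamma_T^{-1}$ is bounded in probability, so are $\int_0^T\cV(w^\e_t)dt$ and $\e\sup_tV(w^\e_t)$. The first limit follows because $|\varphi|\le CV^{1/4}$.

For $\varphi\in\cC^1$, Proposition \ref{ito} reads
\begin{equation}\label{scaled}
\int_0^t\big(\varphi(w^\e_s)-\mu(\varphi)\big)ds=\e\big(\chi_\varphi(w_0)-\chi_\varphi(w^\e_t)\big)+\sqrt\e\int_0^t\<D\chi_\varphi(w^\e_s),q^\e_s\,ds+G\,dW_s\>.
\end{equation}
The right side tends to zero uniformly in probability, by the first limit applied to $\chi_\varphi$ and $\|D\chi_\varphi\|$. Lemma \ref{approx} extends the conclusion to $\cC^0$.
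\finedim

We call a family $(u^\e)$ \emph{asymptotically optimal} if $J^\e(u^\e)-\inf_{\mathcal U}J^\e\to0$.

\begin{theorem}\label{convergence}
Let Assumptions \ref{hp-noise}, \ref{hp-state} and \ref{hp-cost} hold.
\begin{enumerate}
\item Suppose that $\sup_\e\cE(u^\e)<\infty$. Every sequence $\e\to0$ has a subsequence along which $X^\e$ converges in law to $\hat X^\alpha$, for a limit control $\alpha$ with $\hat J(\alpha)\le\liminf J^\e(u^\e)$ and $\cE(\alpha)\le\liminf\cE(u^\e)$ along that subsequence.
\item For every limit control $\alpha$ there are $u^\e\in\mathcal U$ with $u^\e\rightsquigarrow\alpha$, $J^\e(u^\e)\to\hat J(\alpha)$ and $\cE(u^\e)\to\cE(\alpha)$.
\item The functional $\hat J$ has a minimizer, and $\inf_{\mathcal U}J^\e\to\min\hat J$. If $l$ is strictly convex in $u$ and $(u^\e)$ is asymptotically optimal, then every sequence $\e\to0$ has a subsequence along which $u^\e\rightsquigarrow\alpha$ for a minimizer $\alpha$.
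\end{enumerate}
\end{theorem}

\Dim (1) Let $N^\e_t=\int_0^t\gamma(w^\e_s)dW_s$ and $\tilde N^\e_t=\int_0^t\sigma(X^\e_s)dN^\e_s$. By \eqref{scaled},
\[
\e^{-1/2}f(w^\e)\,dt=-\sqrt\e\,d\chi(w^\e)+\big(\kappa(w^\e)u^\e+D\chi(w^\e)c(X^\e,w^\e)\big)dt+dN^\e .
\]
Insert this in the slow equation and integrate by parts, using that $X^\e$ has finite variation. We obtain
\begin{equation}\label{decomp}
X^\e_t=x_0+\int_{\{s\le t\}}\big(\tilde b(X^\e_s,w)+\sigma(X^\e_s)\kappa(w)u\big)\Lambda^\e(ds,dw,du)+\tilde N^\e_t+R^\e_t,
\end{equation}
where
\[
R^\e_t=\sqrt\e\Big(\sigma(x_0)\chi(w_0)-\sigma(X^\e_t)\chi(w^\e_t)+\sum_j\int_0^t\chi_j(w^\e_s)D\sigma_j(X^\e_s)b(X^\e_s)\,ds\Big).
\]
The growth bounds defining $\cC^0$ and Young's inequality give
\begin{equation}\label{UI}
|\tilde b(x,w)+\sigma(x)\kappa(w)u|^{4/3}+|\gamma(w)|^4\le C\big(|x|^{4/3}+V(w)+u^2\big).
\end{equation}

By Lemma \ref{averaging}, $K^\e=\int(\cV(w)+u^2)\,d\Lambda^\e$ is bounded in probability. Since $\cV$ has compact sublevel sets, the random measures $\Lambda^\e$ are tight. By \eqref{UI}, the brackets of $N^\e$ and $\tilde N^\e$ are tight as continuous processes, and hence so are $N^\e$ and $\tilde N^\e$. Gronwall's lemma and Lemma \ref{averaging} now show that $\sup_t|X^\e_t|$ is bounded in probability and that $R^\e\to0$ uniformly in probability. By \eqref{decomp} and \eqref{UI}, $X^\e$ is tight.

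Along a subsequence, $(X^\e,N^\e,\tilde N^\e,\Lambda^\e,K^\e)$ converges in law to some $(X,N,\tilde N,\Lambda,K)$. By Skorokhod's theorem we may take the convergence to be almost sure. Lemma \ref{averaging} identifies the $(t,w)$-marginal of $\Lambda$, so that
\[
\Lambda=dt\,\mu(dw)\,\pi_{t,w}(du).
\]
Put $\alpha_t(w)=\int u\,\pi_{t,w}(du)$. Lower semicontinuity and Jensen's inequality give $\cE(\alpha)\le\liminf\cE(u^\e)$ and
\begin{equation}\label{jensen}
\E\Big[\int_0^T\mu\big(l(X_t,\alpha_t)\big)dt+h(X)\Big]\le\E\Big[\int l(X_t,u)\,d\Lambda+h(X)\Big]\le\liminf J^\e(u^\e).
\end{equation}

Let $(\mathcal G_t)$ be the filtration generated by $X$, $N$, $\tilde N$ and the restrictions of $\Lambda$ to $\{s\le t\}$. The absolutely continuous $L^2(\mu)$-valued process $\int_0^t\alpha_sds$ is adapted, so $\alpha$ has a progressively measurable version.

The bound \eqref{UI} gives the uniform integrability needed to pass to the limit in \eqref{decomp} and in the brackets. Continuous local martingales remain such under joint convergence in law \cite[Section IX.1]{JS}. Therefore $N$ and $\tilde N$ are $(\mathcal G_t)$-local martingales with
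\[
d\<N\>=\Sigma\,dt,\qquad d\<\tilde N,N\>=\sigma(X)\Sigma\,dt,\qquad d\<\tilde N\>=\sigma(X)\Sigma\sigma(X)^Tdt .
\]
It follows that $\hat W=\Sigma^{-1/2}N$ is a Brownian motion and that $\tilde N=\int\sigma(X)dN$. The limit of \eqref{decomp} is then \eqref{limit}, so $X=\hat X^\alpha$. This proves (1).

(2) Suppose that $\alpha^n\to\alpha$ in $L^2(\Omega\times[0,T];L^2(\mu))$. Stopping when $\int_0^t\mu(\alpha_s^2)ds$ becomes large and applying Gronwall's lemma, we see that $\hat X^{\alpha^n}\to\hat X^\alpha$ uniformly in probability. The measures $\Lambda^{\alpha^n}$, the energies and the costs converge as well. By a diagonal argument, it is enough to treat controls of the form
\[
\alpha_t=\sum_{i=1}^n\mathbf 1_{(t_i,t_{i+1}]}(t)\,z_i\cdot a,\qquad0<t_1<\dots<t_{n+1}=T .
\]
Here $a$ is a finite vector of elements of $\cA$, and $z_i$ is a bounded random vector measurable at time $t_i$.

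Put $N=\Sigma^{1/2}\hat W$. Its increments after $t_i$ are independent of $(N_{\cdot\wedge t_i},z_1,\dots,z_i)$. By sampling successively from conditional laws, we may thus assume, without changing the joint law of $(N,z_1,\dots,z_n)$, that
\[
z_i=\Psi_i(N_{\cdot\wedge t_i},U),
\]
where $U$ is a standard Gaussian variable independent of $N$. After one more approximation, the maps $\Psi_i$ are bounded and continuous.

For $\e<t_1$, let $U^\e$ be the first coordinate of $\e^{-1/2}W_\e$. Set $u^\e=0$ on $[0,t_1]$ and, successively,
\[
u^\e_t=\Psi_i(N^\e_{\cdot\wedge t_i},U^\e)\cdot a(w^\e_t),\qquad t_i<t\le t_{i+1}.
\]
On each interval this is a bounded Lipschitz feedback, so $u^\e$ is well defined and admissible.

Repeat the proof of (1) with $U^\e$ added to the list of variables. For each $s>0$, $U^\e$ is eventually $\mathcal F^W_s$-measurable. The limit martingales therefore remain such when the limit $U$ is added to $\mathcal G_0$. In particular $U$ is independent of $N$. For bounded Lipschitz $\varphi$ on $H\times\R$, Lemma \ref{averaging} applies to $w\mapsto\varphi(w,z\cdot a(w))$, uniformly for $z$ in compact sets. Hence every limit point satisfies $\Lambda=\Lambda^\alpha$, with $z_i=\Psi_i(N_{\cdot\wedge t_i},U)$. Uniqueness for \eqref{limit} gives $u^\e\rightsquigarrow\alpha$. The controls are uniformly bounded, so their costs and energies converge.

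(3) By (2), $\limsup\inf_{\mathcal U}J^\e\le\inf\hat J$. By coercivity, an asymptotically optimal family has bounded energy as $\e\to0$, so (1) applies to it. This yields a minimizer, the convergence of the values, and equality throughout \eqref{jensen}. If $l$ is strictly convex in $u$, equality in Jensen's inequality forces $\pi_{t,w}=\delta_{\alpha_t(w)}$ almost everywhere.
\finedim

\subsection{The reachable climates}
Recall that $\hat{\mathbb P}$ is the law of the solution of \eqref{limit} with $\alpha=0$. It does not depend on $\beta$. For a probability measure $\mathbb Q$ on $C([0,T];\R^d)$, let $\Ent(\mathbb Q|\hat{\mathbb P})$ be its relative entropy. The least energy needed to produce $\mathbb Q$ is
\[
I(\mathbb Q)=\inf\Big\{\liminf_{\e\to0}\cE(u^\e):\ u^\e\in\mathcal U,\ \operatorname{Law}(X^\e)\to\mathbb Q\Big\},\qquad\inf\emptyset=\infty .
\]
We can now state the main result.

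\begin{theorem}\label{main}
Let Assumptions \ref{hp-noise} and \ref{hp-state} hold. Let $0<\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\Sigma^{1/2}M^{-1}\Sigma^{1/2}$. Then, for every $\mathbb Q$,
\[
\lambda_-\Ent(\mathbb Q|\hat{\mathbb P})\le I(\mathbb Q)\le\lambda_+\Ent(\mathbb Q|\hat{\mathbb P}).
\]
Whatever the nonzero smooth profile $\beta$, there are controls with $\sup_\e\cE(u^\e)<\infty$ and $\operatorname{Law}(X^\e)\to\mathbb Q$ if and only if $\Ent(\mathbb Q|\hat{\mathbb P})<\infty$. In that case they can be chosen so that $\sup_{t\le T}|\int_0^tu^\e_s\,ds|\to0$ in probability.
\end{theorem}

\Dim Let $\mathbb W$ be the law of $\Sigma^{1/2}\hat W$. We use F\"ollmer's description of entropy \cite{Fo}, in the form of \cite[Proposition 1 and Theorem 2]{Le}. If $Z_t=\int_0^tv_sds+\Sigma^{1/2}\hat W_t$ with $v$ adapted, then
\begin{equation}\label{follmer}
\Ent(\operatorname{Law}(Z)|\mathbb W)\le\frac12\,\E\int_0^Tv_t\cdot\Sigma^{-1}v_t\,dt .
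\end{equation}
Conversely, every law of finite entropy is the law of such a process $Z$, with equality in \eqref{follmer}.

Let $\mathcal S$ be the measurable solution map of $dX=\hat b(X)dt+\sigma(X)dZ$, $X_0=x_0$, under $\mathbb W$. If $\operatorname{Law}(Z)\ll\mathbb W$, then $\mathcal S(Z)$ still solves this equation, since the stochastic integral is a limit in probability of Riemann sums. By pathwise uniqueness, $\hat X^\alpha=\mathcal S(Z)$ whenever $v_t=\mu(\kappa\alpha_t)$.

Suppose that $\operatorname{Law}(X^\e)\to\mathbb Q$ and $\liminf\cE(u^\e)<\infty$. Apply Theorem \ref{convergence}(1) along a sequence realizing the lower limit. Then $\mathbb Q$ is the law of some $\hat X^\alpha=\mathcal S(Z)$. Entropy decreases under measurable maps, so \eqref{follmer} and \eqref{least} give
\[
\lambda_-\Ent(\mathbb Q|\hat{\mathbb P})\le\frac12\,\E\int_0^Tv_t\cdot M^{-1}v_t\,dt\le\cE(\alpha)\le\liminf\cE(u^\e).
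\]

Conversely, suppose that $\Ent(\mathbb Q|\hat{\mathbb P})<\infty$. The measure with density $(d\mathbb Q/d\hat{\mathbb P})\circ\mathcal S$ with respect to $\mathbb W$ has the same entropy, and $\mathcal S$ maps it to $\mathbb Q$. Let $v$ realize equality in \eqref{follmer} for this measure, and put $\alpha_t=\kappa\cdot M^{-1}v_t$. Then $\hat X^\alpha$ has law $\mathbb Q$ and $\cE(\alpha)\le\lambda_+\Ent(\mathbb Q|\hat{\mathbb P})$. Theorem \ref{convergence}(2) provides the controls and the upper bound.

For the last assertion take instead $\alpha_t=(\kappa-\bar\kappa)\cdot M_0^{-1}v_t$. This control has finite energy, $\mu(\kappa\alpha_t)=v_t$ and $\mu(\alpha_t)=0$. The controls of Theorem \ref{convergence}(2) then satisfy $\int_0^tu^\e_sds\to0$ in probability for each $t$. The energy bound makes the convergence uniform in $t$.
\finedim

For a quadratic cost the limit problem has a simple form. The strong convergence of optimal controls, which holds in the setting of \cite{FGPT}, now fails in every nontrivial case, even when $\beta$ lies in the range of $G$.

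\begin{corollary}\label{quadratic}
Under Assumptions \ref{hp-noise}, \ref{hp-state} and \ref{hp-cost}, let $l(x,u)=l_0(x)+u^2/2$. Then $\inf_{\mathcal U}J^\e$ converges to the minimum, over $\R^m$-valued controls $v$ in the weak formulation, of
\[
\E\Big[\int_0^T\Big(l_0(X_t)+\frac12v_t\cdot M^{-1}v_t\Big)dt+h(X)\Big],\qquad dX_t=\hat b(X_t)dt+\sigma(X_t)(v_t\,dt+\Sigma^{1/2}d\hat W_t).
\]
If $v=0$ is not optimal, no asymptotically optimal family converges in $L^2(\Omega\times[0,T])$ along any sequence $\e\to0$.
\end{corollary}

\Dim The first claim follows from Theorem \ref{convergence} and \eqref{least}. The latter also shows that every minimizer of $\hat J$ has the form $\alpha_t=\kappa\cdot M^{-1}v_t$.

Suppose that an asymptotically optimal sequence converges in $L^2$. Along a subsequence, $u^\e\rightsquigarrow\alpha$ for such a minimizer. Let $\varphi\in\cA$ with $\mu(\varphi)=0$. Approximating the $L^2$ limit by step processes and using Lemma \ref{averaging}, we get $\int_0^t\varphi(w^\e_s)u^\e_sds\to0$ in probability. Hence $\mu(\varphi\alpha_t)=0$ almost everywhere. By density, $\alpha_t$ is a constant function of $w$. Since $M_0$ is positive definite, this forces $v=0$.
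\finedim

\section{Further developments and examples}

\subsection{Long-time statistics}
Climate can also be understood as the long-time statistics of the weather itself. This requires neither a slow variable nor a small parameter $\e$.

\begin{theorem}\label{statistics}
Let Assumption \ref{hp-noise}, {\rm(Hp 1-$f$)} and {\rm(Hp 1-$\beta$)} hold, and let $w$ solve \eqref{NS} with $q_t=u_t\beta$. There are $\delta_0,c_1,C_1>0$ such that the following holds for all $0<\delta\le\delta_0$ and $w_0\in H$.
\begin{enumerate}
\item For every $v\in\R^m$ with $|v|\le c_1\delta$ there is an adapted control with $|u|\le\delta$ such that, almost surely,
\[
\frac1t\int_0^tf(w_s)\,ds=v+O(t^{-1/2})\qquad\text{as }t\to\infty .
\]
It uses only finitely many Fourier coefficients of $w_t$ and the running integral of $f$.
\item Every adapted control with $|u|\le\delta$ satisfies $\limsup_{t\to\infty}|t^{-1}\int_0^tf(w_s)ds|\le C_1\delta$ almost surely.
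\end{enumerate}
\end{theorem}

\Dim Take $\delta_0\le1/\|\beta\|$, and consider first any control with $|u|\le\delta$. Put $t_k=k^2$ and $\ell_k=t_{k+1}-t_k$. Write $[\,\cdot\,]_k$ for the time average over $[t_k,t_{k+1}]$ along the solution.

We know that $\sup_t\E V_{\eta_0}(w_t)<\infty$. Consider the boundary terms and the stochastic integrals over $[t_k,t_{k+1}]$ in Proposition \ref{ito}, and in \eqref{lyap} with $\eta=\eta_0/8$. After division by $\ell_k$ they have fourth moments $O(k^{-2})$, so they tend to zero almost surely. Consequently, with a deterministic $C_*$,
\begin{equation}\label{blocks}
\limsup_k[\cV]_k\le C_*,\qquad[\varphi]_k-\mu(\varphi)=\big[u\<D\chi_\varphi,\beta\>\big]_k+o(1)\quad\text{for }\varphi\in\cC^1 .
\end{equation}
In particular $[f]_k=[u\kappa]_k+o(1)$ and $\int_{t_k}^{t_{k+1}}|f(w_s)|ds=O(k)$. This proves (2).

By Corollary \ref{positive} and the density of $\cA$ in $L^2(\mu)$, there is $a\in\cA^m$ with $\mu(\kappa a^T)=I$. Approximate the entries of $\kappa a^T$ as in Lemma \ref{approx}. Then \eqref{blocks} gives, in operator norm,
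\[
\limsup_k\big|[\kappa a^T]_k-I\big|\le C\theta+C_\theta\delta .
\]
Choose $\theta$, and then $\delta_0$, so that the right side is at most $1/8$.

We now use a rule of the type introduced by Blackwell \cite{Bl}. Let $\rho=\delta/\sup|a|$ and $c_1=1/(4\sup|a|)$, so that $|v|\le\rho/4$. Set
\[
Y_k=\int_0^{t_k}(f(w_s)-v)\,ds,\qquad z_k=-\rho\,\frac{Y_k}{|Y_k|},\qquad u_t=z_k\cdot a(w_t)\quad\text{on }[t_k,t_{k+1}),
\]
with $z_k=0$ if $Y_k=0$. Then $|u|\le\delta$ and $Y_{k+1}=Y_k+\ell_k(z_k+r_k)$, where
\[
r_k=([\kappa a^T]_k-I)z_k-v+o(1).
\]
Almost surely $|r_k|\le\rho/2$ for all large $k$. For such $k$,
\[
|Y_{k+1}|\le\big||Y_k|-\rho\ell_k\big|+\rho\ell_k/2\le\max\{|Y_k|,2\rho\ell_k\}.
\]
Thus $Y_k=O(k)$. The integral over part of a block is also $O(k)$, and (1) follows.
\finedim

\subsection{The role of the hypotheses}
Three examples show where the effect comes from.

\begin{example}[Observation of the weather]
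Let $f_1,\dots,f_m$ be the centred kinetic energies of $m$ distinct Fourier shells. By Theorem \ref{statistics}, any one actuator can raise or lower their long-time averages by small amounts, independently of one another.

These observables and the law of the noise are invariant under translations of $\T^2$. Hence so are $\mu$ and $\chi$. Each $\mu(D\chi_i)$ is then a translation invariant element of $H$, so it vanishes, and $\bar\kappa=0$. By Lemma \ref{averaging} and \eqref{decomp}, a deterministic control that does not depend on $\e$ has no effect on the limit climate. Here the whole effect is due to timing.
\end{example}

\begin{example}[Linear weather]
Remove the nonlinearity and take $f_i=\<w,\phi_i\>$. Then $\chi_i=\<w,(-\nu\Delta)^{-1}\phi_i\>$, so $\kappa$ and $\gamma$ are constant and $M$ has rank at most one. Let $d=m\ge2$, $b=0$, $c=0$ and $\sigma=I$. For $z\perp\kappa$, the identity \eqref{scaled} gives
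\[
z\cdot(X^\e_t-x_0)=z\cdot\gamma W_t+o(1)
\]
for every family of controls of bounded energy. At least $m-1$ directions of the climate are out of reach.
\end{example}

\begin{example}[Balance laws]
Some restriction on the observables is necessary. Let $\phi\in H^\infty\setminus\{0\}$ be orthogonal to $\beta$, and put $f(w)=-\<F(w),\phi\>$. By \eqref{stress}, $f$ is a nonconstant continuous polynomial on $H^{-1}$. Its corrector is $\<w,\phi\>$ up to a constant, so $\kappa=0$. Thus Theorem \ref{rigidity} fails if $r_0=1$ is allowed in Definition \ref{large}. The range $1<r_0\le2$ is not treated here.
\end{example}

\end{document}
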